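\documentclass[]{article}
\usepackage{amssymb,amsmath}
\usepackage{anysize}
\marginsize{1.5cm}{1.5cm}{2cm}{2cm}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newenvironment{proof}[1][Proof]{\begin{trivlist}
\item[\hskip \labelsep {\bfseries #1}]}{\hfill$\blacksquare$\end{trivlist}}

\title{Decoding Complexity of One-Step Network Coding\\ in an Arbitrary Sparsity Basis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask how many packets a gateway needs to decode one-step Quantized Network Coding (QNC) in polynomial time.
The $n$ messages are $k$-sparse in an orthonormal basis known only to the gateway, and they are measured by a random sign matrix with $\Theta(\log n)$ nonzero entries per column.
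One draw of the matrix must serve all sparse message vectors, under any inverse-polynomially small noise.
Exhaustive search then needs $O(k\log n)$ packets.
We give a polynomial-time decoder which works with $O(k^{3/2}\log^2 n)$ packets, for every basis.
We also show that no polynomial-time decoder works for every basis with $k^{6/5-\delta}$ packets, when $k=n^{\beta}$ and $0<\beta\le 1/8$.
This lower bound is conditional on the hardness of a sparse non-Gaussian component problem, which we verify for low-degree tests.
Under that hypothesis, a sparse network has a polynomial gap between the load which determines the messages and the load from which they can be computed.
\end{abstract}

\section{Introduction}
\label{sec:Intro}

We consider the gathering of correlated sensor readings when the sensors know nothing about the correlation.
Nabaee and Labeau \cite{NL,NLone} proposed one-step QNC for this task.
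A few nodes form random linear combinations of the readings of their neighbors, and only these packets travel to the gateway.
The hope is to match dense compressed sensing \cite{CT}.
There, $O(k\log n)$ measurements suffice in any basis, one matrix serves all $k$-sparse vectors, and decoding takes polynomial time.

The measurement matrix of one-step QNC is as sparse as the network.
Let $s$ be the average number of packets in which a message takes part.
Merely hearing every node requires $s$ to be of order $\log n$.
The guarantee of \cite{NL}, which builds on \cite{WGR}, concerns one fixed message vector and needs $s$ of order $k\log n$.

Three lines of work address sparser matrices.
If the messages are sparse in the standard basis, expanders achieve everything with $s=O(\log n)$ \cite{BGIKS}.
If only one fixed vector has to be recovered, Count-Sketch \cite{CCF} estimates its coefficients in any basis.
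For all sparse vectors in a general basis, the known efficient guarantees come from the restricted isometry property.
Bourgain, Dirksen and Nelson \cite{BDN} obtain this property with small $s$ for incoherent bases, and with $s$ of order $k$ (up to logarithms) in general.
It cannot hold in general with logarithmic $s$ \cite{NN}; see also \cite{GMM}.
This rules out one method of proof, but it says nothing about other decoders.

We study all decoders, and prove two results.
The first is an unconditional polynomial-time decoder for every basis, with $s=\Theta(\log n)$ and $O(k^{3/2}\log^2n)$ packets.
We know of no earlier efficient decoder with this guarantee for any number of packets polynomial in $k$ and $\log n$.
The second is a reduction.
It shows that the exponent $3/2$ cannot be brought below $6/5$ when $k$ is a small power of $n$, provided that a planted problem of the kind studied in \cite{DKS,MW} is hard.
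Earlier hardness results for sparse regression \cite{ZWJ,KKMR,BDT} choose an ill-conditioned design or covariance.
Here the matrix has independent and identically distributed entries, and the basis is orthonormal and fixed before the matrix is drawn.

In section~\ref{sec:model}, we define the model.
Section~\ref{sec:search} treats exhaustive search as a baseline.
The efficient decoder is described in section~\ref{sec:decoder}, and the lower bound in section~\ref{sec:hard}.
Section~\ref{sec:conclusion} concludes the paper, and the two main proofs are in the appendices.

\section{Network Model and Notation}
\label{sec:model}

Node $v\in\{1,\dots,n\}$ holds a message $x_v\in[-1,1]$.
For an orthonormal $n\times n$ matrix $\phi$, a vector $x$ is called $k$-sparse if $\phi^Tx$ has at most $k$ nonzero entries.
The gateway knows $\phi$ and the coding coefficients, and receives $m\le n$ packets
\begin{equation}\label{Eq:meas}
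y=\Psi x+\xi .
\end{equation}
As in the analysis of \cite{NL}, the Erd\H{o}s--R\'enyi network and its random coefficients are modeled by independent entries:
\begin{equation}\label{Eq:entries}
\Prob(\Psi_{iv}=1)=\Prob(\Psi_{iv}=-1)=p/2,\qquad \Prob(\Psi_{iv}=0)=1-p,\qquad s=pm .
\end{equation}
We have dropped the scale factor $\kappa=p^{-1/2}$ of \cite{NL}.
The average node degree is about $pn=sn/m$.

The quantization noise $\xi$ is treated as an arbitrary vector with $\|\xi\|_2\le\eta$.
Packets of $L$ bits give $\eta=O(n^{3/2}2^{-L})$, and the \textit{total network load} is $mL$.

The graph and the coefficients are fixed at deployment, so we want them to serve every later message vector.
A decoder \textit{succeeds} for $(\Psi,\phi)$, with noise $\eta$ and distortion $D_0$, if
\begin{equation}\label{Eq:success}
\max_v|\hat x_v-x_v|\le D_0\quad\mbox{for all $k$-sparse $x\in[-1,1]^n$ and all $\|\xi\|_2\le\eta$.}
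\end{equation}
The basis is fixed first, and probabilities refer to $\Psi$.
The coins of a randomized decoder are drawn once, together with $\Psi$.

Logarithms are natural, $C,C_1,\dots$ are large absolute constants, and $n$ is large.
The operator norm is $\|\cdot\|$; note that $\|\Psi\|\le n$.
The sum of the $\lceil j\rceil$ largest absolute entries of $y$ is $\|y\|_{[j]}$.
As is customary, we do not track the rounding of real arithmetic to polynomially many digits.
Throughout,
\begin{equation}
K=k\log n,\qquad q=\lceil 120K/s\rceil .
\end{equation}
Finally, $\mathcal N$ is an $n^{-10}$-net of the $2k$-sparse vectors in the Euclidean unit ball, consisting of such vectors.
We can take $|\mathcal N|\le n^{2k}(3n^{10})^{2k}\le e^{24K}$.

\section{Decoding by Exhaustive Search}
\label{sec:search}

We first check that about $k\log n$ packets determine the messages.
The following lemma is the expansion argument of \cite{BGIKS}, adapted to (\ref{Eq:entries}).

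\begin{lemma}\label{lem:exp}
Let $C\log n\le s\le K$ and $m\ge CK$. With probability at least $1-n^{-2}$:

(a) every set $U$ of at most $2q$ columns has at most $1.01s|U|$ nonzero entries and meets at least $0.99s|U|$ rows;

(b) for all $h\in\mathbb R^n$ and $|I|\le q$, we have $\|h_I\|_1\le\frac14\|h\|_1+\frac2s\|\Psi h\|_{[2sq]}$.
\end{lemma}
\begin{proof}
Since $pq=O(K/m)$ is small, the Chernoff inequality bounds the failure probability of (a) for one $U$ by $e^{-\Omega(s|U|)}$.
A union bound proves (a).

For (b), sort the columns by decreasing $|h_v|$ and cut them into blocks $I_0,I_1,\dots$ of size $q$.
We may take $I=I_0$.
Call a nonzero entry a repeat if an earlier column meets its row.
By (a), the first $j\le q$ columns contain at most $0.02sj$ repeats.
Summation by parts gives $\|\Psi h_I\|_1\ge(0.99-0.04)s\|h_I\|_1$.

Let $R$ be the set of rows meeting $I$, so that $|R|\le 2sq$.
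By (a) for $I\cup I_j$, block $I_j$ has at most $0.04sq$ nonzero entries in $R$.
Each of them multiplies a value of size at most $\|h_{I_{j-1}}\|_1/q$.
Hence $\|(\Psi h)_R\|_1\ge0.95s\|h_I\|_1-0.04s\|h\|_1$.
\end{proof}

\begin{proposition}\label{prop:search}
Let $C\log n\le s\le K$ and $m\ge CK$.
For every $\phi$, with probability at least $1-1/n$, all $2k$-sparse $x$ satisfy $\|\Psi x\|_2\ge n^{-3}\|x\|_2$.
Therefore any $k$-sparse $\hat x$ with $\|y-\Psi\hat x\|_2\le\eta$ has distortion at most $2n^3\eta$.
\end{proposition}
\begin{proof}
It suffices to show $\|\Psi x\|_2\ge n^{-2}$ for $x\in\mathcal N$ with $\|x\|_2\ge1/2$.
Let $I=\{v:|x_v|\ge n^{-2}\}$.
If $|I|\le q$, then $\|x_I\|_1\ge\|x\|_1-1/n$, and lemma~\ref{lem:exp}(b) gives $\|\Psi x\|_1\ge1$.
Otherwise, each row meets $I$ with probability at least $pq/2$.
By symmetry of the signs, its output then has size at least $n^{-2}$ with probability at least $1/2$.
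All rows fail with probability at most $e^{-sq/4}\le e^{-30K}$, and we take a union bound over $\mathcal N$.
\end{proof}

\section{Three-Stage Decoding}
\label{sec:decoder}

Our decoder uses the basis $\phi$ to learn the part of $x$ which is spread over many nodes.
It then repairs the remaining spikes node by node.
We split the packets into three equal groups $(\Psi_1,y_1)$, $(\Psi_2,y_2)$, $(\Psi_3,y_3)$.
In this description, $m$, $s$ and $q$ refer to one group, and
\begin{equation}
\lambda=C_1\sqrt{sK}/m,\qquad \Delta=C_2\lambda K\log n .
\end{equation}
One \textit{round}, intended for a $2k$-sparse vector in the unit ball, has three stages.
\begin{enumerate}
\item Let $x^{(1)}$ minimize $\|\Psi_1x'-y_1\|_2^2+n^{-4}\|x'\|_2^2$ subject to $\|\phi^Tx'\|_1\le\sqrt{2k}$.
\item For each node $v$, let $t_v$ be the median of $(\Psi_2)_{iv}\,(y_2-\Psi_2x^{(1)})_i$ over the rows with $(\Psi_2)_{iv}\neq0$.
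Put $x^{(2)}_v=x^{(1)}_v+\mathrm{sign}(t_v)(|t_v|-\lambda)_+$.
\item Let $\hat f$ minimize $\|f'\|_1$ subject to $\|y_3-\Psi_3(x^{(2)}+f')\|_{[2sq]}\le2\Delta$. Output $x^{(2)}+\hat f$.
\end{enumerate}
The second stage is the estimator of \cite{CCF}, and the third is a linear program in the spirit of \cite{BGIKS}.
The split matters because the error of a stage is not sparse.
It is, however, a function of $x$ and of the earlier groups, so it ranges over a set of entropy $O(K)$ which is independent of the next group.

\begin{theorem}\label{th:alg}
Suppose that $C\log n\le s\le k\log n$ and
\begin{equation}\label{Eq:alg}
m^2s\ge Ck^3\log^5n .
\end{equation}
There is a deterministic decoder, running in time polynomial in $n$ and $\log(1/\eta)$, with the following property.
For every orthonormal $\phi$, with probability at least $1-1/n$, it returns $\hat x$ with $\|\hat x-x\|_2\le n^{10}\eta$ for all $k$-sparse $x\in[-1,1]^n$ and all $\|\xi\|_2\le\eta$.
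\end{theorem}
\begin{proof}
See Appendix A.
\end{proof}

\section{Lower Bound for Efficient Decoding}
\label{sec:hard}

The lower bound starts from a testing problem with parameters $N,d,\rho,\vartheta$.
We observe an $N\times d^2$ matrix $A$.
In the \textit{null} case, $A=G$ has independent standard Gaussian entries.
In the \textit{planted} case,
\begin{equation}\label{Eq:planted}
A=G(I-uu^T)+zu^T,\qquad z=\sqrt{1-\vartheta^2}\,c+\vartheta g .
\end{equation}
Here $u$ is uniform among the vectors with $d$ entries equal to $\pm d^{-1/2}$ and all other entries zero.
The entries of $c$ are independent, and equal $\pm\rho^{-1/2}$ with probability $\rho/2$ each and $0$ otherwise.
The vector $g$ is standard Gaussian, and $G,u,c,g$ are independent.

Thus the rows of $A$ are Gaussian except in one hidden sparse direction, where their first three moments are still Gaussian.
This is sparse non-Gaussian component analysis \cite{DKS}.
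It is also the planted sparse vector problem \cite{MW}, with a sparse coefficient vector.
Each fourth moment of the coordinates changes by $O(1/(\rho d^2))$, against a sampling error of order $N^{-1/2}$.

\begin{hypothesis}\label{hyp}
Fix $\epsilon,a>0$. Let $N\to\infty$ with $N^{-1/4}\le\rho\le1/4$, $d\le N^{1/3}$, $N^{-a}\le\vartheta\le1/2$ and
\begin{equation}\label{Eq:regime}
\rho d^2\ge N^{1/2+\epsilon}.
\end{equation}
Then no randomized polynomial-time test distinguishes the two cases with advantage bounded away from zero.
\end{hypothesis}

The noise $\vartheta$ is included because lattice methods can solve noiseless problems of this type \cite{ZSWB}.
The hypothesis is not proved.
The usual evidence for such statements is the failure of low-degree tests \cite{KWB}, which we establish following the calculation in \cite{MW}.

\begin{proposition}
In the regime of hypothesis~\ref{hyp}, every polynomial $f(A)$ of degree at most $N^{\epsilon/4}$ satisfies
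$|\E_{\rm planted}f-\E_{\rm null}f|^2\le o(1)\,\mathbf{Var}_{\rm null}f$.
\end{proposition}
\begin{proof}
Let $h_j$ be the orthonormal Hermite polynomials and $\nu_j=\E h_j(z_1)$.
Given $u$, the Hermite coefficient of one row at a multi-index $\mu$ is $\nu_{|\mu|}\sqrt{|\mu|!/\mu!}\,u^\mu$.
By Parseval's identity, the largest ratio of the two sides is
\begin{equation}\label{Eq:lowdeg}
\sum_{1\le t\le N^{\epsilon/4}}\E\langle u,u'\rangle^t\sum_{t_1+\dots+t_N=t}\ \prod_j\nu_{t_j}^2 ,
\end{equation}
where $u'$ is an independent copy of $u$.

We have $\nu_j=(1-\vartheta^2)^{j/2}\E h_j(c_1)$ and $\nu_1=\nu_2=\nu_3=0$.
Since $|h_j(0)|\le1$ and $|h_j(w)|\le(4|w|)^j$ for $|w|\ge1$, we get $|\nu_j|\le\rho(25/\rho)^{j/2}$ for $j\ge4$.
A nonzero product has $l\le t/4$ nonzero indices, which can be chosen in at most $N^l\binom{t-1}{l-1}$ ways.
As $N\rho^2\ge1$, the inner sum is at most $(N\rho^2)^{t/4}(50/\rho)^t$.

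The supports of $u$ and $u'$ share a number of elements whose factorial moments are at most $1$.
Hence $\E|\langle u,u'\rangle|^t\le(t/d)^t$.
By (\ref{Eq:regime}), the $t$-th term of (\ref{Eq:lowdeg}) is at most $(50tN^{-\epsilon/2})^t$, and the sum is $o(1)$.
\end{proof}

\begin{theorem}\label{th:hard}
Fix $\delta,a>0$, and let $n\to\infty$ with $k\le m$, $m^6\le n\le m^{O(1)}$, $s\ge C\log n$ and
\begin{equation}\label{Eq:hard}
s^4m^5\le k^{6-\delta}.
\end{equation}
Suppose that a polynomial-time decoder succeeds, for every orthonormal $\phi$, with probability at least $2/3$, with noise $\eta=n^{-a}$ and distortion $D_0=1/5$.
Then hypothesis~\ref{hyp} is false.
\end{theorem}
\begin{proof}
See Appendix B.
\end{proof}

The idea is to hide, inside $\phi$, a sparse vector which consists of $d$ spikes and a small, widely spread tail.
The spikes enter only $O(sd)$ packets.
There they can be cancelled by $k/2$ tiny messages at other nodes, and the tail masks the traces of this cancellation.
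The difficulty is to produce the packets without knowing the spikes, while keeping $\phi$ independent of $\Psi$.

\begin{corollary}
Let $k=\lceil n^\beta\rceil$ with fixed $0<\beta\le1/8$, and let $s=C\log n$, $D_0=1/5$ and $\eta=n^{-11}$, so that $L=O(\log n)$.
Require success with probability at least $2/3$ for every basis.
Then $O(k\log n)$ packets suffice for exhaustive search, and $O(k^{3/2}\log^2n)$ packets suffice in polynomial time.
Under hypothesis~\ref{hyp}, $k^{6/5-\delta}$ packets do not suffice in polynomial time, for any fixed $0<\delta\le1/5$.~$\blacksquare$
\end{corollary}

Theorem~\ref{th:hard} also bounds the density of the network.
In its range, and under the hypothesis, efficient decoding from $k^{1+o(1)}$ packets requires $s\ge k^{1/4-o(1)}$.

\section{Conclusion}
\label{sec:conclusion}

One-step QNC can be decoded efficiently, in every basis and for all sparse messages, at the lowest order of density which hears every node.
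A subquadratic number of packets is enough.
Under hypothesis~\ref{hyp}, the near-linear number of packets of dense compressed sensing is out of reach when $k$ is a small power of $n$, although it determines the messages.

We have not found the exact exponent between $6/5$ and $3/2$.
The lower bound concerns the coefficients (\ref{Eq:entries}) and the worst-case guarantee (\ref{Eq:success}).
Whether specially designed sparse coefficients can avoid it remains open.

\section*{Appendix A: Proof of theorem~\ref{th:alg}}

As in section~\ref{sec:decoder}, $m,s,q$ refer to one group, which only changes constants.
From (\ref{Eq:alg}) and $s\le K$, the ratio $m/K$ is large.
We may therefore assume that the conclusions of lemma~\ref{lem:exp} hold for $\Psi_2$ and $\Psi_3$.
Let $\psi$ be a fresh random row.
We first analyze one round for all $x\in\mathcal N$, without noise.

\textit{Stage 1.}
Let $Z$ be the supremum of $\big|\,\|\Psi_1h\|_1-m\E|\langle\psi,h\rangle|\,\big|$ over $\|\phi^Th\|_1\le1$.
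We apply symmetrization and the contraction principle \cite[Lemma 6.3, Theorem 4.12]{LT}, each of which costs a factor $2$ inside a convex increasing function.
For $0<\theta\le1$, using $\cosh w\le1+w^2$ on $[-1,1]$,
\[
\E e^{\theta Z/4}\le\E\exp\Big(\theta\max_j\Big|\sum_{i,v}(\Psi_1)_{iv}\phi_{vj}\Big|\Big)\le2ne^{s\theta^2}.
\]
With $\theta=\sqrt{\log n/s}$, this gives $Z=O(\sqrt{s\log n})$ with probability $1-n^{-2}$.

Put $h=x-x^{(1)}$.
Since $x$ is feasible, $\|\Psi_1h\|_2\le n^{-2}$ and $\|\phi^Th\|_1\le2\sqrt{2k}$.
For large $C_1$, it follows that
\begin{equation}\label{Eq:stage1}
\E_\psi|\langle\psi,h\rangle|\le\lambda/100 .
\end{equation}
The left side is convex and even in each $h_v$.
So (\ref{Eq:stage1}) also holds for every vector whose entries are no larger in absolute value than those of $h$.

\textit{Stage 2.}
Condition on $\Psi_1$, and call $v$ bad if $|t_v-h_v|>\lambda$.
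Suppose that there is a set $I$ of $q$ bad nodes.
For each $v\in I$, at least half of the rows meeting $v$ satisfy $|\sum_{v'\ne v}(\Psi_2)_{iv'}h_{v'}|>\lambda$.
By lemma~\ref{lem:exp}(a), this accounts for at least $0.49sq$ nonzero entries, and at most $0.04sq$ entries lie in rows which meet $I$ more than once.
Hence at least $sq/4$ rows meet $I$ and satisfy $|(\Psi_2h_{I^c})_i|>\lambda$.

For fixed $I$, these two events are independent.
By (\ref{Eq:stage1}) and Markov's inequality, a row has both with probability at most $pq/100$.
So many rows therefore occur with probability at most $(4e/100)^{sq/4}\le e^{-sq/2}$.
A union bound over $I$ and $x$ costs $n^qe^{24K}$, leaving probability at most $n^{-2}$.

If $v$ is not bad, the thresholded value of $t_v$ lies between $0$ and $h_v$, and within $2\lambda$ of $h_v$.
Thus
\begin{equation}
x-x^{(2)}=f+w,\qquad |\mathrm{supp}\,f|\le q,\qquad |w_v|\le\min(|h_v|,2\lambda).
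\end{equation}

\textit{Stage 3.}
Condition on $\Psi_1$ and $\Psi_2$.
Let $X=\langle\psi,w\rangle$ and $\sigma^2=\E X^2=p\|w\|_2^2$.
H\"older's inequality and (\ref{Eq:stage1}) give
\[
\sigma^6\le(\E|X|)^2\,\E X^4\le(\lambda/100)^2(3\sigma^4+4\lambda^2\sigma^2),
\]
so $\sigma\le\lambda$.
Consequently, $\E e^{\pm X/(2\lambda)}\le e^{1/4}$.
Let $j=\lceil2sq\rceil=O(K)$.
A union bound over $j$ rows and their signs gives, for large $C_2$,
\[
\Prob\big(\|\Psi_3w\|_{[j]}>\Delta\big)\le(2m)^je^{j/4-\Delta/(2\lambda)}\le e^{-26K}.
\]
Hence, with probability $1-n^{-2}$, the vector $f$ is feasible with slack $\Delta$ for every $x\in\mathcal N$.

Let $I$ be the support of $f$.
Minimality gives $\|\hat f-f\|_1\le2\|(\hat f-f)_I\|_1$, and feasibility gives $\|\Psi_3(\hat f-f)\|_{[j]}\le4\Delta$.
By lemma~\ref{lem:exp}(b), $\|\hat f-f\|_1\le32\Delta/s$.
The Euclidean error of the round is therefore at most
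\begin{equation}\label{Eq:round}
\frac{\lambda}{\sqrt p}+\frac{32\Delta}{s}=C_1\sqrt{\frac Km}+32C_1C_2\frac{K^{3/2}\log n}{m\sqrt s}\le\frac15 ,
\end{equation}
where we used (\ref{Eq:alg}).

\textit{All vectors, and noise.}
Let $x$ be any $2k$-sparse vector in the unit ball, and let the noise have norm at most $n^{-10}$.
The input is then within $2n^{-9}$ of the noiseless input of a net point.
Stage 1 projects $(y_1,0)$ onto the convex set of feasible pairs $(\Psi_1x',n^{-2}x')$, so $x^{(1)}$ is $n^2$-Lipschitz in $y_1$.
Medians and thresholding are $1$-Lipschitz in the maximum norm.
Hence $x^{(2)}$ moves by at most $n^{-5}$, and the constraint of stage 3 changes by at most $n^{-3}\le\Delta$.
The vector $f$ of the net point stays feasible, and the argument for (\ref{Eq:round}) gives error at most $1/4$.

\textit{Iteration.}
Suppose that $\hat x$ is $k$-sparse and $\|x-\hat x\|_2\le R$; initially $\hat x=0$ and $R=\sqrt n$.
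While $R>n^{10}\eta$, run one round on $(y-\Psi\hat x)/R$ and add $R$ times its output to $\hat x$.
Then keep the $k$ largest coefficients in the basis $\phi$.
This last step at most doubles the error, so $R$ can be halved.
The process stops after $O(\log(n/\eta))$ rounds.~$\blacksquare$

\section*{Appendix B: Proof of theorem~\ref{th:hard}}

We use the decoder to build a test for (\ref{Eq:planted}).
Cancelling a spike through its neighbors is the idea behind the tree vectors of \cite{GMM}.
Guessing one coordinate of a planted vector to obtain a regression problem is done in \cite{KKMR,BDT}.
Absorbing a linear function of the secret into a public matrix comes from \cite{ACPS}, and step 4 uses Wyner's soft covering idea \cite{Wyner}.
Distances between laws are in total variation, and ``with high probability'' means with probability $1-o(1)$.

\begin{lemma}\label{lem:deconv}
Fix $\gamma>0$ and let $M=m^\gamma$.
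There is an efficiently constructible list of $m^{O(1)}$ efficiently samplable laws on $\mathbb R$, with bounded second moments, with the following property.
For every random variable $\zeta$ with $\E e^{M|\zeta|}\le6$, some $W$ in the list, taken independent of $\zeta$, makes $W-\zeta$ within $O(m^{-4})$ of a standard Gaussian.
\end{lemma}
\begin{proof}
Let $l=\lceil4/\gamma\rceil$ and $U(t)=\sum_{j<l}\E[\zeta^j]t^j/j!$.
Let $Q(t)=\sum_{j<l}q_jt^j$ be the truncated power series of $1/U$.
Then $q_0=1$ and $q_j=O(M^{-j})$, and all coefficients of $UQ-1$ are $O(m^{-4})$.

Let $\varphi$ be the Gaussian density and $f=Q(\partial)\varphi$, where $\partial$ denotes differentiation.
Taylor's formula in $L^1$ gives
\[
\|\E f(\cdot+\zeta)-U(\partial)f\|_1\le\E|\zeta|^l\,\|f^{(l)}\|_1/l!=O(m^{-4}).
\]
Hence $\|\E f(\cdot+\zeta)-\varphi\|_1=O(m^{-4})$.
On $[-\log m,\log m]$ we have $f/\varphi\in[1/2,3/2]$, and $|f|$ has mass $O(m^{-4})$ outside this interval.
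Round the $q_j$ to multiples of $m^{-4}$, restrict $f$ to the interval, and normalize.
This produces $m^{O(l)}$ possible densities, each samplable by rejection.
\end{proof}

\subsubsection*{Step 1: Parameters and typical events}

Put $M=m^{\delta/30}$ and
\[
N=\lceil mM\rceil,\qquad \rho=\frac{k}{4N},\qquad d=\Big\lceil\sqrt{MN^{3/2}/k}\,\Big\rceil,\qquad \vartheta=n^{-a-2}.
\]
By (\ref{Eq:hard}), $m\le k^{6/5}$, and so $s^4m^5\le k^6M^{-25}$.
Since $d^4=\Theta(M^5m^3/k^2)$ and $k\le m$,
\begin{equation}\label{Eq:params}
\frac{s^2d^2}{k}\le\frac{s^2d^2m}{k^2}=O(M^{-10}),\qquad d^3=o(N),\qquad \rho d^2\ge\frac{M\sqrt N}{4},\qquad \rho\ge N^{-1/4}.
\end{equation}
These parameters lie in the regime of hypothesis~\ref{hyp}.

Let $\Gamma=A^TA/N$ and $S=\Gamma^{1/2}$.
In the planted case, with high probability, $c$ has at most $k/2$ nonzero entries and
\begin{equation}\label{Eq:gram}
\|Su\|_2^2=1+O(1/d),\qquad\|S-I\|=O(d^{-1/2}),\qquad\|(S-I)u\|_\infty=O\big(d^{-3/2}\sqrt{\log m}\big).
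\end{equation}
Indeed, $\|Su\|_2^2=\|z\|_2^2/N$ has mean $1$ and variance $O(1/k)=o(d^{-2})$.
The remaining blocks of $\Gamma-I$, with respect to $u$ and $u^\perp$, have norm $O(\sqrt{d^2/N})$ by the usual Gaussian singular value bounds.
This gives the second estimate.

For the third, write $Su=(1+\beta)u+u_\perp$ with $u_\perp\perp u$.
The first two estimates give $\|u_\perp\|_2=O(d^{-1/2})$ and $\beta=O(1/d)$.
The law of $A$ is invariant under right rotations fixing $u$, so the direction of $u_\perp$ is uniform in $u^\perp$.
Thus $\|u_\perp\|_\infty=O(\|u_\perp\|_2\sqrt{\log m}/d)$.

The test draws $\Psi$ according to (\ref{Eq:entries}).
It fixes a set $T$ of $d^2$ nodes, identified with the columns of $A$, and a disjoint set $F$ of $N'=N-d^2$ nodes.
The other nodes are divided into \textit{pools} of size $2m^4$.
With high probability, every column has at most $2s$ nonzero entries, every pool has at least $m^3$ nonzero entries in every row, and
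\begin{equation}\label{Eq:PsiF}
\Psi_F\Psi_F^T\succeq(pN'/2)\,I .
\end{equation}
For (\ref{Eq:PsiF}), we use the matrix Chernoff inequality \cite{Tropp}.
It states that a sum of independent positive semidefinite $m\times m$ matrices of norm at most $R$, with mean $\mu I$, dominates $\frac34\mu I$ except with probability $me^{-\mu/(32R)}$.
Apply it to the columns of $\Psi_F$, replacing any column of weight above $2s$ by zero.
Here $R=2s$ and $\mu=(1-o(1))pN'$, so $\mu/R=\Omega(M)$.

\subsubsection*{Step 2: The test}

The test repeats the following procedure for polynomially many \textit{guesses}.
A guess consists of an index $\iota\in T$, a number $\hat r^2\in[1/d,3/d]$ on a grid of spacing $1/(dm^2)$, and a law from lemma~\ref{lem:deconv}.
A run is abandoned if one of its operations is undefined.

\textit{Cancellation.}
Let $\tau_1=\lfloor k/(8sd)\rfloor$ and $\tau_2=\lfloor k/(8sd^2)\rfloor$; both tend to infinity by (\ref{Eq:params}).
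For $l=1,2$, give each nonzero entry $(i,v)$ of $\Psi_T$ a total of $\tau_l$ \textit{slots} of level $l$, and give each slot its own pool.
There are at most $kd$ slots, so $n\ge m^6$ provides enough pools.

In each slot, choose $j$ uniformly among the first $m^3$ nodes of the pool with $\Psi_{ij}\ne0$, and set $(B_l)_{jv}=-\Psi_{iv}\Psi_{ij}/\tau_l$.
All other entries of the $n\times d^2$ matrix $B_l$ are zero.
The \textit{spill} of the slot is $-\Psi_{iv}\Psi_{ij}$ times column $j$ of $\Psi$, with its $i$-th entry replaced by zero.
The entries of $\Psi_T$ cancel exactly.
Hence column $v$ of $H_l=\Psi_T+\Psi B_l$ is the sum of its level $l$ spills, divided by $\tau_l$.

Let $P$ be the projection which sets coordinate $\iota$ to zero, and let $\alpha=\sqrt{1-1/d}$. Define
\begin{equation}\label{Eq:BH}
B=\alpha B_1P+\alpha B_2P(S-I),\qquad H=\alpha H_1P+\alpha H_2P(S-I)=\alpha\Psi_TPS+\Psi B .
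\end{equation}

\textit{Packets.}
Let $\sigma^2=\hat r^2p/4$ and draw
\[
y=\sigma(W+G_1)+G_2 .
\]
Here $W$ has independent entries with the guessed law, $G_1$ is standard Gaussian, and $G_2$ is centered Gaussian with covariance $(\hat r^2/N')\Psi_F\Psi_F^T-2\sigma^2I$.
This matrix is positive semidefinite by (\ref{Eq:PsiF}), and the three vectors are independent.

\textit{Basis.}
Let $\Psi_F^+$ be the pseudoinverse, $e_\iota$ the $\iota$-th unit vector, and $Y=\Psi_F^+(\sqrt d\,ye_\iota^T-H)$.
Draw $Z$ uniformly among the $N'\times d^2$ matrices with
\begin{equation}\label{Eq:Z}
\Psi_FZ=0,\qquad Z^TZ=\Gamma-\alpha^2SPS-Y^TY .
\end{equation}
Let $J$ have the block $\alpha PS$ on the rows $T$ and the block $Y+Z$ on the rows $F$.
Then $J^TJ=\Gamma$.
Draw $\phi_0$ uniformly among the orthonormal $N\times N$ matrices with $\phi_0A/\sqrt N=J$.
Let $\phi$ equal $\phi_0$ on $T\cup F$ and the identity on the other nodes.

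\textit{Decision.}
Run the decoder on $\Psi$, $\phi$ and the packets $\sqrt d\,y/2$.
Round its output on $T$ to $\{0,\pm1/2\}$, multiply by $2/\sqrt d$, and set coordinate $\iota$ to $d^{-1/2}$.
Call the result $\hat u$.
The test answers ``planted'' if, for some guess, $\hat u$ has exactly $d$ nonzero entries and at least half of the entries of $A\hat u$ lie in $[-1/2,1/2]$.

A standard Gaussian lies in this interval with probability below $0.4$.
In the null case, each of the at most $(2d^2)^d$ candidates therefore passes with probability $e^{-\Omega(N)}$, and the test errs with probability $o(1)$.

\subsubsection*{Step 3: The correct guess gives a valid instance}

From now on, we consider the planted case.
Take $\iota$ in the support of $u$.
Changing the signs of both $u$ and $z$ if necessary, assume that $u_\iota=d^{-1/2}$.
By (\ref{Eq:gram}),
\begin{equation}\label{Eq:r}
r^2:=u^T(\Gamma-\alpha^2SPS)u=\|Su\|_2^2/d+\alpha^2(Su)_\iota^2=(2+o(1))/d .
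\end{equation}
Take $\hat r^2$ to be the grid point nearest to $r^2$.
The law of $W$ will be chosen in step 4, as a function of $u,\Gamma,\Psi_T$.

We first check that (\ref{Eq:Z}) is solvable with high probability.
Given $\Psi_T$, the entries of the chosen spills are independent and symmetric.
So $H_l$ is a sum of independent centered matrices of norm at most $R=1/\tau_l$, with row and column variances at most $V=2s^2/\tau_l$.
The matrix Bernstein inequality \cite{Tropp} states that $\Prob(\|H_l\|\ge t)\le2m\exp(-t^2/(2V+2Rt/3))$.
It gives $\|H_l\|=O(s\log m/\sqrt{\tau_l})$.
Since $\|\Psi_F^+\|^2\le1/s$, equations (\ref{Eq:params}) and (\ref{Eq:gram}) yield
\[
\|\Psi_F^+H\|^2=O(s^2d\log^2m/k)=o(1/d).
\]
Also, $\E[d\|\Psi_F^+y\|_2^2]=O(m/N')=o(1)$ by (\ref{Eq:PsiF}).
For every vector $t$, we have $|t_\iota|\le|(St)_\iota|+\|S-I\|\,\|t\|_2$, and hence
\[
\|Yt\|_2^2\le o(1)\big((St)_\iota^2+\|t\|_2^2/d\big)\le\alpha^2(St)_\iota^2+\|St\|_2^2/d=t^T(\Gamma-\alpha^2SPS)t .
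\]
Finally, $\ker\Psi_F$ has dimension at least $d^2$. Thus $Z$ exists.

Now let $x'=Ju+Bu$, where $Ju$ is extended by zeros.
By (\ref{Eq:BH}),
\[
\Psi x'=Hu+\Psi_FYu=Hu+(y-Hu)=y .
\]
The coefficients of $x'$ in the basis $\phi$ are $z/\sqrt N$ and $Bu$.
Call a slot \textit{active} if it has level $2$ or belongs to a node in the support of $u$.
Only active slots contribute to $Bu$, and there are at most $2sd\tau_1+2sd^2\tau_2\le k/2$ of them.
Removing $\vartheta g$ from $z$ therefore gives a $k$-sparse $x$, with $\|x-x'\|_2\le2\vartheta$ with high probability.

By (\ref{Eq:gram}), the coefficient of each slot, in both $Bu$ and $Hu$, has size
\begin{equation}\label{Eq:coef}
O\big(s\sqrt{d\log m}/k\big)=o(d^{-1/2}).
\end{equation}
On $F$, the vector $x'$ has Euclidean norm $r$.
On $T$, it equals $Pu$ up to $o(d^{-1/2})$ in each entry.
Hence $\sqrt d\,x/2$ lies in $[-1,1]^n$, and the packets given to the decoder measure it with noise at most $\sqrt d\,n\vartheta\le n^{-a}$.
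If the decoder succeeds for $(\Psi,\phi)$, then $D_0<1/4$ gives $\hat u=u$, and $A\hat u=z$ passes the test with high probability.

\subsubsection*{Step 4: The basis is almost independent of the network}

Condition on $u,z,\Gamma,\Psi_T,\Psi_F$, within the events of step 1.
Then $Hu/\sigma$ is a combination of the active spills with fixed coefficients $b$.
Since $\sigma^2\ge s/(4dm)$, equations (\ref{Eq:params}) and (\ref{Eq:coef}) give
\begin{equation}\label{Eq:b}
s\,b^2\le M^{-2}\ \mbox{ for each slot},\qquad \sum_{\rm slots}p\,b^2\le M^{-2}.
\end{equation}
We claim that, \textit{given all of $\Psi$}, the vector $W+G_1-Hu/\sigma$ is within $o(1)$ of the centered Gaussian with covariance $2I$, on average over the pools.
We make three replacements.

First, consider one slot.
Its $m^3$ candidate spills are independent copies of a vector $X$ whose entries follow (\ref{Eq:entries}), apart from one zero.
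The density of $G_1-bX$ relative to $G_1$, for fixed $X$, has second moment $e^{b^2\|X\|_2^2}$.
Moreover, $\E e^{b^2\|X\|_2^2}\le e^{2sb^2}\le2$.
By the Cauchy--Schwarz inequality, the average of these densities over the candidates has expected $L^1$ distance at most $\sqrt{2/m^3}$ from its mean.
Given $\Psi$, different slots choose independently, and adding independent terms does not increase distances.
We can thus replace the active spills, one at a time, by fresh copies independent of the pools.
The total expected cost is $O(km^{-3/2})=o(1)$.

Second, replace the forced zero in each fresh spill by an independent entry with law (\ref{Eq:entries}).
By symmetry and Taylor's formula applied to the density of $G_1$, this costs $O(pb^2)$ per slot.
The total is $o(1)$ by (\ref{Eq:b}).

Third, the coordinates of $Hu/\sigma$ have now become independent copies of one variable $\zeta$.
By (\ref{Eq:b}), $\E e^{M|\zeta|}\le2\exp(\sum pM^2b^2)\le6$.
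Choose the law of $W$ by lemma~\ref{lem:deconv}.
Replacing $W-Hu/\sigma$ by a standard Gaussian vector costs $O(m^{-3})$, which proves the claim.

It follows that, given $\Psi$, the vector $Yu=\Psi_F^+(y-Hu)$ is within $o(1)$ of the isotropic Gaussian of variance $r^2/N'$ on the row space of $\Psi_F$.
Here, replacing $\hat r$ by $r$ costs $O(m^{-3/2})$.
Given $Y$, the vector $Zu$ is uniform in $\ker\Psi_F$, with squared norm $r^2-\|Yu\|_2^2$.

By the theorem of Diaconis and Freedman \cite{DF}, the projection of a uniform point on the sphere of radius $r$ in $\mathbb R^{N'}$ onto an $m$-dimensional subspace is within $2(m+3)/(N'-m-3)=o(1)$ of this Gaussian.
Hence $(Y+Z)u$ is within $o(1)$ of the uniform law on that sphere, which does not involve $\Psi$.
The radius $r$ and the block $\alpha PSu$ depend only on $(u,A)$.
Therefore, the joint law of $\Psi$ and $(z,Ju)$ is within $o(1)$ of a product law.

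Finally, $J$ and the correct guess depend on the planted instance only through $u$ and $\Gamma$.
Given $u,z,\Gamma,\Psi,J$, the law of $A$ is invariant under left multiplication by orthonormal matrices fixing $z$.
So the law of $\phi_0$ is invariant under right multiplication by these matrices.
This means that $\phi_0$ is uniform subject to the single constraint $\phi_0z/\sqrt N=Ju$.
Its conditional law depends only on $(z,Ju)$, and hence the law of $(\Psi,\phi)$ is within $o(1)$ of a product law.

Success in the sense of (\ref{Eq:success}) depends only on $(\Psi,\phi)$ and the decoder's coins.
It therefore has probability at least $2/3-o(1)$.
By step 3, the test answers ``planted'' with probability at least $2/3-o(1)$, against $o(1)$ in the null case.
This contradicts hypothesis~\ref{hyp}.~$\blacksquare$

\end{document}
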